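# SEQUENTIAL RECOVERY OF AN ANALYTIC EDGE AND THE CAPACITY OF ITS RIEMANN SURFACE

Claude

*Autonomous unpublished manuscript*

A binary image in the unit square is observed through binary symmetric noise of capacity $C>0$ at $n$ sequentially chosen points. Its edge $\Gamma$ is a nonsingular real-analytic curve transversal to the sides of the square. We construct one procedure, given no further information about the edge or the noise, whose risk is at most $\exp\{-(1+o(1))\sqrt{2\gamma Cn}\}$ for every $\gamma<\gamma(\Gamma)$. Here $\gamma(\Gamma)$ is the Green energy of $\Gamma$ in the Riemann surface of its complete analytic continuation. For periodic edge functions with $\gamma(\Gamma)<\infty$, the exponent is locally minimax. For the sign of the planar Gaussian field with squared exponential covariance, we prove that a nonempty edge almost surely has $\gamma(\Gamma)<\infty$, and that the exponent is almost surely the best possible.

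*Key words:* binary image models, sequential designs, adaptation, analytic continuation, Green capacity, Gaussian fields.

*2020 Mathematics Subject Classification:* Primary 62G05; secondary 62L05, 30F15, 60G60.

## 1. Introduction

**The model.** Let $S=[0,1]^2$. A function $F$, real-analytic near $S$, will be called *regular* if:

- it vanishes somewhere in $S$, but at no corner;
- $\nabla F\ne0$ at its zeros in $S$;
- at a zero on a side of $S$, its derivative along that side is nonzero.

It defines the image $A=\{x\in S:F(x)\ge0\}$, with edge $\Gamma=\{x\in S:F(x)=0\}$. The edge may have any finite number of components. We observe
$$Y_k=\mathbf 1\{X_k\in A\}\oplus\xi_k,\qquad k=1,\dots,n,$$
where the $\xi_k$ are independent Bernoulli variables with $\mathbf P\{\xi_k=0\}=p\in(\frac12,1]$. The capacity of this noise is
$$C(p)=\log2+p\log p+(1-p)\log(1-p).$$

A *procedure* specifies, for each $n$, the point $X_k\in S$ as a function of $Y_1,\dots,Y_{k-1}$, and a Borel set $\hat A_n\subset S$ as a function of all the data. We use two losses, the area $|\hat A_n\triangle A|$ and
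$$\rho(\hat A_n,A)=\sup\{\operatorname{dist}(x,\Gamma):x\in\hat A_n\triangle A\}.$$
For a fixed image the area is at most $c\rho$. Throughout, $c$ denotes positive constants which may change from line to line.

A periodic edge function $0<f<1$ corresponds to $F=f(x_1)-x_2$. In this case let $\hat f_n(x_1)$ be the length of the vertical section of $\hat A_n$. Then $\|\hat f_n-f\|\le c\rho$ in the sup-norm, with $c$ depending only on the Lipschitz constant of $f$.

**The problem.** Golubev and Levit [12] studied the class $\mathcal F(\gamma,L)$ of periodic edge functions with Fourier coefficients $|f_k|\le Le^{-2\gamma|k|}$, for known $\gamma$, $L$ and $p$. They bounded the minimax risk from below by
$$\exp\{-(1+o(1))\sqrt{2\gamma C(p)n}\}.\tag{1}$$
For $p<1$ their upper bound has a smaller constant in place of $C(p)$.

The parameter $\gamma$ describes a class: it measures the width of a strip of analyticity, and the design in [12] is built from it. We ask what takes its place for a given image, of arbitrary shape, when no domain of analyticity is supplied.

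The answer is a conformal invariant $\gamma(\Gamma)$ which depends on all sheets of the analytic continuation of the edge. Theorem 1 shows that one procedure attains (1) with $\gamma(\Gamma)$ in place of $\gamma$, for every regular $F$. Theorem 2 shows that this exponent is locally minimax at each periodic edge with finite $\gamma(\Gamma)$. Theorem 3 identifies the optimal exponent for the planar Gaussian process classifier with squared exponential kernel and the noise above.

**Related work.** Sequential recovery of edges of finite smoothness, where the rates are polynomial, was studied by Korostelev [15] and by Castro and Nowak [8]. Adaptation to unknown Hölder smoothness is treated in [17]. Wang [19] obtained polylogarithmic bounds on the number of labels for infinitely smooth boundaries, without sharp constants. In numerical analysis, Costin and Dunne [9] showed how knowledge of the Riemann surface of a function improves its reconstruction from exact Taylor coefficients. In our problem the surface is unknown and the data are noisy bits.

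## 2. An Upper Bound

GREEN ENERGY. Let $R$ be a Riemann surface with finitely many components. On a hyperbolic component, let $g_R(z,w)$ be the Green function, with singularity $-\log|z-w|$. Put $g_R=\infty$ on any other component, and $g_R=0$ between different components. For compact $K\subset R$ define
$$W(K,R)=\inf_\mu\iint g_R(z,w)\,\mu(dz)\,\mu(dw)\in(0,\infty],$$
where $\mu$ runs over probability measures on $K$. Its reciprocal is the Green capacity of $K$. The infimum is attained, by lower semicontinuity. We use the following consequences of classical potential theory; see [1].

- **(G1)** A holomorphic map $\varphi:R\to R'$ does not decrease the Green function. Hence $W(\varphi K,R')\ge W(K,R)$.
- **(G2)** Deleting a closed discrete set disjoint from $K$ does not change $W$. If open sets $R_l\supset K$ increase to $R$, then $W(K,R_l)\uparrow W(K,R)$.
- **(G3)** The quantity $1/W$ is additive over disjoint unions of surfaces.
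- **(G4)** On a non-hyperbolic component, there are smooth compactly supported functions which equal $1$ on a given compact set and have arbitrarily small Dirichlet integral.

For example, let $\mathbb T=\mathbb R/\mathbb Z$ and $R=\{z\in\mathbb C/\mathbb Z:|\operatorname{Im}z|<\beta\}$. The uniform measure on $\mathbb T$ has potential $\pi(\beta-|\operatorname{Im}z|)$, so $W(\mathbb T,R)=\pi\beta$. Functions in $\mathcal F(\gamma,L)$ are holomorphic on this cylinder with $\beta=\gamma/\pi$. Thus the parameter in (1) is a Green energy.

For a set $\mathcal B$ in a metric space, let $H(\mathcal B,t)$ be the logarithm of the least number of sets of diameter at most $e^{-t}$ which cover it.

**Proposition 1.** *Let all components of $R$ be hyperbolic, let $K\subset R$ be infinite and compact, and let $0<\gamma<W(K,R)$. Let $\mathcal B\subset C(K)$ consist of the restrictions of the holomorphic functions on $R$ which are bounded by $M$ and real on $K$. Then*
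$$H(\mathcal B,t)\le \frac{t^2}{2\gamma}+O(t\log t).$$

Estimates of this type are classical; see Widom [20], Zakharyuta and Skiba [21], and the history in [3]. A proof is given in the Appendix. Equating $t^2/(2\gamma)$ with $nC(p)$ explains the form of (1).

To use the full capacity we will allow some measured points of the edge to be completely wrong. The next result, also proved in the Appendix, shows that this is harmless.

**Proposition 2.** *Fix $r>0$, and let $d/t\to\infty$ and $s/d\to0$ as $t\to\infty$. Divide $[0,1]$ into $d$ equal cells. Let $h$ be real on $[0,1]$, and holomorphic and bounded by $1$ in its complex $r$-neighbourhood. If all but $s$ cells contain a point where $|h|\le e^{-t}$, then*
$$\sup_{[0,1]}|h|\le e^{-(1-o(1))t},$$
*uniformly in $h$.*

THE SURFACE OF AN EDGE. The germs of smooth complex curves in $(\mathbb C/\mathbb Z)\times\mathbb C$ form a one-dimensional complex manifold. A neighbourhood of a germ consists of the germs of one representative at nearby points. Each $x\in\Gamma$ determines the germ of $\{F=0\}$ at $x$, and these germs form a compact set $K_\Gamma$. Let $R_\Gamma$ be the union of the components which meet $K_\Gamma$. This is the complete analytic continuation of the edge. Define
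$$\gamma(\Gamma)=W(K_\Gamma,R_\Gamma).$$
The first coordinate is taken modulo $1$ so that periodicity, when present, is counted.

For a periodic edge function $f$, let $R_f\supset\mathbb T$ be the usual unbranched Riemann surface of $f$ over $\mathbb C/\mathbb Z$. It is $R_\Gamma$ without the discrete set of germs with vertical tangent. By (G2), $\gamma(\Gamma)=W(\mathbb T,R_f)$, and we denote this number by $\gamma(f)$.

**Theorem 1.** *There is a procedure, depending on neither $F$ nor $p$, such that for every regular $F$ and every $p\in(\frac12,1]$*
$$\limsup_{n\to\infty}\frac1{\sqrt n}\log\mathbf E_A\,\rho(\hat A_n,A)\le-\sqrt{2\gamma(\Gamma)C(p)}.$$
*The value $\gamma(\Gamma)=\infty$ is allowed.*

**Note.** By (G1), $\gamma(f)\ge\gamma$ on $\mathcal F(\gamma,L)$. The proof gives the upper bound (1) uniformly over the members of this class with $\delta\le f\le1-\delta$, for any $\delta>0$. For algebraic edges, and for graphs of entire or meromorphic functions, $\gamma(\Gamma)=\infty$.

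The other sheets can matter greatly even when $\gamma(f)$ is finite. Suppose $f$ continues along every path in $(\mathbb C/\mathbb Z)\setminus\{\pm ib\}$, with $b$ small. The strip gives only $\gamma(f)\ge\pi b$. But $f$ lifts to the annular covering of this domain associated with $\mathbb T$. That covering is a cylinder of half-width $\pi/(2\ell)$, where $\ell$ is the hyperbolic length of the geodesic $\mathbb T$. Comparison with the annulus $b<|z|<\frac12$ gives $\ell=O(\log\log(1/b))$. Hence
$$\gamma(f)\ge\frac{\pi^2}{2\ell}\ge\frac{c}{\log\log(1/b)}.$$

The proof of Theorem 1 occupies Section 4. We first examine its optimality.

## 3. Lower Bounds

A procedure can be tuned to any single image. A lower bound must therefore concern either a neighbourhood of an image or almost all images under a prior. We prove one result of each kind.

Let $0<f<1$ be periodic and analytic. Take a compact neighbourhood $D$ of $\mathbb T$ in $R_f$, and a number $0<\delta<\min(\min f,1-\max f)$. Define
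$$\mathcal U(D,\delta)=\{f+h:\ h\text{ holomorphic on }R_f,\ \text{real on }\mathbb T,\ |h|\le\delta\text{ on }D\}.$$
Let $r_n(D,\delta)$ be the minimax sup-norm risk over this class, with $p$ known.

**Theorem 2.** *Suppose $\gamma(f)<\infty$. For all $D$ and $\delta$,*
$$\liminf_{n\to\infty}\frac1{\sqrt n}\log r_n(D,\delta)\ge-\sqrt{2\gamma(f)C(p)}.$$
*Conversely, for every $\gamma<\gamma(f)$ there is a $D$ such that the maximal risk over $\mathcal U(D,\delta)$ of the procedure of Theorem 1 is at most* (1).

Next fix $\lambda>0$, take independent real standard normal variables $a_\alpha$, and put
$$F(z)=\sum_{\alpha\in\mathbb Z_+^2}a_\alpha\frac{(\lambda z)^\alpha}{\sqrt{\alpha!}},\qquad V=\{z\in\mathbb C^2:F(z)=0\}.\tag{2}$$
On $\mathbb R^2$, the field $e^{-\lambda^2|x|^2/2}F(x)$ has covariance $e^{-\lambda^2|x-y|^2/2}$ and the same sign as $F$. It is known as the Bargmann–Fock field. Gaussian priors of this kind are standard in active classification; see, for example, [14].

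**Theorem 3.** *Fix $\lambda$, $p$ and an arbitrary procedure. Almost surely on the event $\Gamma\neq\emptyset$, the function* (2) *is regular, $V$ is smooth, and*
$$\liminf_{n\to\infty}\frac1{\sqrt n}\log\mathbf E_A|\hat A_n\triangle A|\ge-\sqrt{2\gamma(\Gamma)C(p)}.$$
*Moreover, $\gamma(\Gamma)=W(\Gamma,V_\Gamma)\in(0,\infty)$, where $V_\Gamma$ is the union of the components of $V$ which meet $\Gamma$. For the procedure of Theorem 1 the limit exists and equals the right-hand side, for both losses.*

Here $\mathbf E_A$ averages over the noise only. Thus accuracy $\varepsilon$ costs
$$(1+o(1))\frac{\log^2(1/\varepsilon)}{2\gamma(\Gamma)C(p)}$$
observations. The order is that of a strip of analyticity, although $F$ is entire. It cannot be read from the entropy of the kernel's unit ball, which has order $\log^3(1/\varepsilon)/(\log\log(1/\varepsilon))^2$; see [16].

### 3.1. From small balls to risks

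For a prior $\Pi$ on images, put $b(A,\varepsilon)=\Pi\{A':|A\triangle A'|\le\varepsilon\}$. The following is a form of the strong converse to the channel coding theorem.

**Lemma 1.** *Fix a procedure. For $\Pi$-almost every $A$ the following holds. If $0<w<\infty$ and*
$$\log b(A,e^{-t})\le-(1-o(1))\frac{t^2}{2w},$$
*then $\liminf n^{-1/2}\log\mathbf E_A|\hat A_n\triangle A|\ge-\sqrt{2wC(p)}$.*

*Proof.* Fix rational $a,\delta>0$. Put $\varepsilon_n=e^{-a\sqrt n}$, $\beta_n=e^{-n(C(p)+2\delta)}$ and $\mathcal B_n=\{A:b(A,2\varepsilon_n)\le\beta_n\}$. For each $y\in\{0,1\}^n$, the images in $\mathcal B_n$ within $\varepsilon_n$ of $\hat A_n(y)$ have total mass at most $\beta_n$, by the triangle inequality.

The likelihood of the data is $p^{n-k}(1-p)^k$, where $k=\sum\xi_i$. By Hoeffding's inequality it exceeds $2^{-n}e^{n(C(p)+\delta)}$ with probability at most $e^{-cn}$. Summing over $y$ gives
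$$\int_{\mathcal B_n}\mathbf P_A\{|\hat A_n\triangle A|\le\varepsilon_n\}\,\Pi(dA)\le e^{-cn}+e^{-n\delta}.$$
This is summable. Hence $\mathbf 1_{\mathcal B_n}(A)\,\mathbf P_A\{|\hat A_n\triangle A|\le\varepsilon_n\}\to0$ for almost every $A$, simultaneously for all rational $a,\delta$.

If $a^2>2w(C(p)+2\delta)$, then $A\in\mathcal B_n$ for large $n$, so the risk is eventually at least $\varepsilon_n/2$. □

### 3.2. Small balls on a Riemann surface

In this subsection all components of $R$ are hyperbolic, $K\subset R$ is compact, and $W=W(K,R)<\infty$. We are also given a holomorphic $1$-form $\vartheta$ on $R$ without zeros. Derivatives and area refer to local coordinates with $dz=\vartheta$.

We use Hörmander's estimate in the following form; see [10]. Let $\phi$ be subharmonic on $R$, and let $a$ be smooth with compact support. Suppose $\Delta\phi\ge1$ near the support of $a$, and $\int|a|^2e^{-\phi}<\infty$. Then $\partial v/\partial\bar z=a$ has a solution with
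$$\int|v|^2e^{-\phi}\le4\int|a|^2e^{-\phi}.$$

**Lemma 2.** *There is a constant $c$ with the following property. For any distinct $x_1,\dots,x_k\in K$ there is a holomorphic $h$ on $R$ such that*
$$\int_R|h|^2\le c,\qquad h(x_i)=0\ \ (i<k),\qquad |h(x_k)|=\exp\Big\{-\sum_{i<k}g_R(x_i,x_k)\Big\}.$$

*Proof.* Choose $r>0$ such that each point of $K$ is the centre of a coordinate disc of radius $2r$, and all these discs lie in one compact set. Let $-\psi$ be the Green potential of a smooth nonnegative compactly supported density, chosen so that $\Delta\psi\ge1$ on these discs. Then $\psi$ is subharmonic, nonpositive, and bounded on the discs. Put
$$\phi=\psi-2\sum_{i\le k}g_R(\cdot,x_i)\le0.$$

On the disc centred at $x_k$ there is a holomorphic $B$ with $|B|=\exp\{-\sum_{i<k}g_R(\cdot,x_i)\}$. Let $\chi$ be a fixed cutoff, equal to $1$ for $|z|\le r/2$ and to $0$ for $|z|\ge r$. On $r/2\le|z|\le r$,
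$$|B|^2e^{-\phi}=\exp\{-\psi+2g_R(\cdot,x_k)\}\le c,$$
independently of the points and of their number. Hence $\partial v/\partial\bar z=B\,\partial\chi/\partial\bar z$ has a solution with $\int|v|^2e^{-\phi}\le c$.

The function $h=\chi B-v$ is holomorphic, so $v$ is smooth. Since $e^{-\phi}$ is not integrable near any $x_i$, we have $v(x_i)=0$ for $i\le k$. This gives the required values of $h$. The norm bound follows from $|B|\le1$ and $e^{-\phi}\ge1$. □

**Lemma 3.** *Let $\zeta=\sum a_le_l$ be a continuous Gaussian process on $K$, with real $e_l$ and independent standard normal $a_l$. Suppose that, for large $t$, every holomorphic $h$ with $\int_R|h|^2\le1$ admits complex coefficients $c_l$ such that*
$$\sup_K\Big|h-\sum c_le_l\Big|\le e^{-2t},\qquad\sum|c_l|^2\le e^{o(t)},\tag{3}$$
*uniformly in $h$. Then*
$$\log\mathbf P\Big\{\sup_K|\zeta|\le e^{-t}\Big\}\le-(1-o(1))\frac{t^2}{2W}.$$

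*Proof.* Put $\varepsilon=e^{-t}$ and $N=\lfloor t/W\rfloor$. Sampling independently from an energy-minimizing measure shows that there are distinct $x_1,\dots,x_N\in K$ with
$$\sum_{i<k}g_R(x_i,x_k)\le N^2W/2.$$
Apply Lemma 2 to each initial segment $x_1,\dots,x_k$, obtaining $h_k$. The matrix $(h_k(x_i))$ is triangular, and its determinant has modulus at least $e^{-N^2W/2}$.

Define $T:\ell^2\oplus\mathbb C^N\to\mathbb C^N$ by
$$T\big((c_l),v\big)=\Big(\sum_lc_le_l(x_i)\Big)_{i\le N}+\varepsilon v.$$
Then $TT^*=\Sigma+\varepsilon^2\mathrm{Id}$, where $\Sigma$ is the covariance matrix of $(\zeta(x_i))$. By (3), the vector $(h_k(x_i))_i$ equals $Tw_k$ for some $w_k$ of norm $e^{o(t)}$. The Cauchy–Binet formula and Hadamard's inequality give
$$e^{-N^2W/2}\le\det(TT^*)^{1/2}\prod_k\|w_k\|\le\det(\Sigma+\varepsilon^2\mathrm{Id})^{1/2}e^{o(t^2)}.$$
The probability in question is therefore at most
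$$e^{N/2}\,\mathbf E\exp\Big\{-\frac{\sum_i\zeta(x_i)^2}{2\varepsilon^2}\Big\}=\frac{e^{N/2}\varepsilon^N}{\det(\Sigma+\varepsilon^2\mathrm{Id})^{1/2}}\le\exp\Big\{-Nt+\frac{N^2W}2+o(t^2)\Big\}.\qquad\square$$

*Proof of the lower bound in Theorem 2.* Take $R=R_f$, $K=\mathbb T$ and $\vartheta=dz$. Reflection of germs is an antiholomorphic involution of $R_f$ which preserves area and fixes $\mathbb T$. Hence the square-integrable holomorphic functions on $R_f$ have an orthonormal basis $e_l$ which is real on $\mathbb T$.

Since $\sum|e_l|^2$ is locally bounded, $\zeta=\sum a_le_l$ is almost surely holomorphic on $R_f$. Condition (3) holds with no approximation error.

Outside an event of probability $e^{-ct^4}$, we have $|\zeta|\le t^2$ on a fixed complex neighbourhood of $\mathbb T$. Suppose also that $\int_{\mathbb T}|\zeta|\le e^{-t}$. Then each of $d=\lceil t^2\rceil$ equal cells contains a point where $|\zeta|\le de^{-t}$. Proposition 2 gives $\sup_{\mathbb T}|\zeta|\le e^{-(1-o(1))t}$. By Lemma 3,
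$$\log\mathbf P\Big\{\int_{\mathbb T}|\zeta|\le e^{-t}\Big\}\le-(1-o(1))\frac{t^2}{2\gamma(f)}.$$

By Anderson's inequality [2], the centred Gaussian measure of a symmetric convex set does not increase as the set is translated along a ray. So the same bound holds for balls with any centre.

The event $\sup_D|\zeta|\le\delta$ has positive probability, as does every centred Gaussian ball in a separable Banach space. Let $\Pi$ be the law of the image with edge $f+\zeta$, conditioned on this event. It is carried by $\mathcal U(D,\delta)$, and conditioning increases ball probabilities by at most a constant factor. Apply Lemma 1 to a procedure whose maximal risk is at most $r_n(D,\delta)+e^{-n}$, noting that the sup-norm dominates the area. □

The second assertion of Theorem 2 is proved in Section 4.3.

### 3.3. The complex zero set of the Gaussian field

Write (2) as $F=a_0+\tilde F$. A holomorphic function has countably many critical values, because it is constant on each irreducible component of its critical set. Apply this to $\tilde F$ and to its restrictions to the lines containing the sides of $S$. Since $a_0$ is independent of $\tilde F$ and has a density, almost surely $\nabla F\neq0$ on $V$, and $F$ is regular unless $\Gamma=\emptyset$.

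The curve $V$ carries the holomorphic form
$$\vartheta=\frac{dz_1}{\partial_2F}=-\frac{dz_2}{\partial_1F},$$
which has no zeros. Its area element is $|\nabla F|^{-2}d\sigma$, where $\sigma$ is Euclidean area on $V$.

**Lemma 4.** *Almost surely, every component of $V$ which meets $\mathbb R^2$ is hyperbolic.*

*Proof.* We construct a flow of finite energy to infinity, as in the criterion of [18]. It comes from a Hefer decomposition, the classical source of Cauchy kernels on curves. By scaling we may take $\lambda=1$.

*Step 1: a form with one pole.* Suppose first that $a_0=0$. Put
$$Q_i(z)=\int_0^1\partial_iF(sz)\,ds,\qquad u(z)=\frac{\bar z_2Q_1(z)-\bar z_1Q_2(z)}{|z|^2}.$$
Then $z_1Q_1+z_2Q_2=F$, so on $V\setminus\{0\}$ we have $z_2u=Q_1$ and $z_1u=-Q_2$. Thus, when $\nabla F\ne0$ on $V$, the form $u\vartheta$ is holomorphic on $V\setminus\{0\}$. At $0$ it has a simple pole with residue $-1$.

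Suppose that for some $r_0$
$$\int_{V\cap\{|z|>r_0\}}|u|^2|\nabla F|^{-2}\,d\sigma<\infty.\tag{4}$$
Let $\chi$ be smooth and compactly supported on the component through $0$, with $\chi=1$ for $|z|\le r_0$. Stokes' theorem gives $|\int d\chi\wedge u\vartheta|=2\pi$. By (4) and the Cauchy–Schwarz inequality, the Dirichlet integral of $\chi$ is bounded below. The component is then hyperbolic by (G4).

*Step 2: the energy is finite.* Still with $a_0=0$, we show that the integral in (4), taken over $\{\nabla F\ne0\}$, has finite mean.

The quantity $\mathbf E|u(z)|^2$ is the squared norm of the functional $F\mapsto u(z)$ on the Hilbert space with kernel $e^{z\cdot\bar w}$. A unitary change of variables preserves this space and changes $u$ only by a factor of modulus one. We may therefore compute at $z=(r,0)$:
$$\mathbf E|u(z)|^2=r^{-2}\sum_{k\ge0}\frac{r^{2k}}{k!\,(k+1)^2}\le2|z|^{-6}e^{|z|^2}.\tag{5}$$

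Write $z=x+iy$, $P=|x|^2+|y|^2$ and $P'=|x|^2-|y|^2$. The Gaussian variable $F(z)\in\mathbb C$ has maximal density $1/(\pi\sqrt\Delta)$, where
$$\Delta=(\mathbf E|F|^2)^2-|\mathbf EF^2|^2=(e^P-e^{P'})(e^P+e^{P'}-2)-2e^{P'}\big(1-\cos(2x\cdot y)\big).$$
For large $P$, the first term is at least $ce^{2P}\min(1,|y|^2)$. The subtracted term is at most $4Pe^P\min(1,|y|^2)$. Hence, for a sufficiently large absolute $r_0$ and $|z|>r_0$,
$$\mathbf P\{|F(z)|<\delta\}\le\frac{c\,\delta^2e^{-|z|^2}}{\min(1,|y|)}.\tag{6}$$

By Anderson's inequality, the conditional probability of $|F(z)|<\delta$ given $\operatorname{Re}u(z)$ is a nonincreasing function of $|\operatorname{Re}u(z)|$. The same holds for the imaginary part. Therefore
$$\mathbf E\big[|u|^2\mathbf 1\{|F|<\delta\}\big]\le\mathbf E|u|^2\cdot\mathbf P\{|F|<\delta\}.$$
By the coarea formula, applied on compact sets free of critical points, the integral in (4) is at most
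$$\liminf_{\delta\to0}\frac1{\pi\delta^2}\int_{|z|>r_0}|u|^2\,\mathbf 1\{|F|<\delta\}\,dx\,dy.$$
Fatou's lemma, (5) and (6) bound its mean by
$$c\int_{|z|>r_0}\frac{dx\,dy}{|z|^6\min(1,|y|)}.$$
This is finite, because $x$ and $y$ each range over $\mathbb R^2$.

*Step 3: removing the condition $a_0=0$.* For $x\in\mathbb R^2$ put
$$F_x(z)=F(z+x)e^{-x\cdot z-|x|^2/2}.$$
Comparing covariances shows that $F_x$ has the law of $F$. Call a real zero $x$ of $F$ *good* if $F_x$ satisfies (4). By Step 2, $x$ is almost surely good under the Gaussian conditional law given $F(x)=0$.

Under this law $F=\tilde F-\tilde F(x)$. Moreover, $\tilde F$ has a positive density, proportional to $e^{-\tilde F(x)^2/2}$, with respect to its unconditional law. So for each $x$, almost surely $x$ is a good zero of $\tilde F-\tilde F(x)$.

By Fubini's theorem, the exceptional points $x$ almost surely have zero area. By the coarea formula they have zero length on almost every level curve of $\tilde F$, and hence almost surely on $\{\tilde F=-a_0\}$. A component of $V$ meeting $\mathbb R^2$ contains a real arc, and therefore a good zero. Now apply Step 1 to $F_x$. □

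### 3.4. Proof of Theorem 3

Fix a realization $F$ with $\Gamma\neq\emptyset$ and with the properties just established. By Lemma 4, $W=W(\Gamma,V_\Gamma)$ is finite, since arc length has finite logarithmic energy. Almost surely $\sum2^{-|\alpha|}a_\alpha^2<\infty$, so the Cauchy–Schwarz inequality also gives
$$|F(z)|\le ce^{\lambda^2|z|^2}.$$

We verify (3) for $R=V_\Gamma$, $K=\Gamma$ and $e_\alpha=(\lambda z)^\alpha/\sqrt{\alpha!}$. We use the Ohsawa–Takegoshi theorem in Berndtsson's form [6]. If $|F|\le M$ on a ball $\Omega\subset\mathbb C^2$ and $\nabla F\neq0$ on $V\cap\Omega$, then a holomorphic $h$ on $V\cap\Omega$ has a holomorphic extension $G$ to $\Omega$ with
$$\int_\Omega|G|^2\le cM^2\int_{V\cap\Omega}|h|^2|\nabla F|^{-2}\,d\sigma,$$
where $c$ is absolute.

Let $h$ be as in Lemma 3, extended by zero to the other components of $V$. Put $m=\lceil5t/\log t\rceil$ and $r=\sqrt m/\lambda$, and let $\Omega$ be the centred ball of radius $2r$. Then $M\le ce^{4m}$. By the mean value inequality, $|G|\le ce^{4m}$ on the polydisc of radius $r$. The Taylor coefficients of $G$ thus satisfy
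$$|G_\alpha|\le ce^{4m}r^{-|\alpha|}.$$

Truncate the Taylor series at total degree $m$. On $S$ the error is at most
$$ce^{4m}\sum_{k>m}(k+1)r^{-k}=\exp\{-(\tfrac12-o(1))\,m\log m\}\le e^{-2t}.$$
For $|\alpha|\le m$, the coefficient of $e_\alpha$ has modulus at most $ce^{4m}(\alpha!/m^{|\alpha|})^{1/2}\le ce^{4m}$. Since $m=o(t)$, this proves (3).

Now let $F'$ be an independent copy of (2), with image $A'$. Cover $\Gamma$ by finitely many rectangles in $S$ in which it is a graph, as in Section 4.2 below. Let $x(u)$, $0\le u\le1$, parametrize one of these graphs. Let $\ell(u)$ be the length of $A\triangle A'$ in the cross-section through $x(u)$.

Outside an event of probability $e^{-ct^4}$, we have $|F'|\le t^2$ on a fixed large complex ball. If $\ell(u)$ is smaller than the distance from $x(u)$ to the ends of the cross-section, then $F'$ vanishes within $\ell(u)$ of $x(u)$. Otherwise $\ell(u)\ge c$. In both cases
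$$|F'(x(u))|\le ct^2\ell(u).$$
Thus $|A\triangle A'|\le e^{-t}$ implies $\int_0^1|F'(x(u))|\,du\le ct^2e^{-t}$. As in Section 3.2, Proposition 2 then yields $\sup_\Gamma|F'|\le e^{-(1-o(1))t}$. By Lemma 3,
$$\log b(A,e^{-t})\le-(1-o(1))\frac{t^2}{2W}.$$

Lemma 1 gives the asserted lower bound with $W$ in place of $\gamma(\Gamma)$. Applying it to the procedure of Theorem 1 shows that $\gamma(\Gamma)\le W$. The reverse inequality follows from (G1), applied to the natural map $V_\Gamma\to R_\Gamma$. So $\gamma(\Gamma)=W$, and the upper and lower bounds coincide. □

## 4. Recovery of Analytic Edges

### 4.1. Countably many classes suffice

The surface $R_\Gamma$ is unknown and may have infinite genus. Its branch points, however, need not be estimated: by (G2), small neighbourhoods of them can be removed at an arbitrarily small cost in energy. A compact part of what remains has a finite description. Below, classes of edges carry the Hausdorff distance $d_H$.

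**Lemma 5.** *There are classes of edges $\mathcal K_1,\mathcal K_2,\dots$ and numbers $0<\gamma_m<\infty$ such that*
$$H(\mathcal K_m,t)\le\frac{t^2}{2\gamma_m}+O(t\log t)\tag{7}$$
*for each $m$, and $\sup\{\gamma_m:\Gamma\in\mathcal K_m\}\ge\gamma(\Gamma)$ for the edge of every regular function.*

*Proof.* A *rational disc* is a disc in $\mathbb C/\mathbb Z$ with rational centre and rational radius less than $\frac14$. A *model* consists of:

- a Riemann surface $Y$ made of finitely many rational discs, any two of which are either disjoint in $Y$ or glued along their whole intersection;
- finitely many closed real intervals $J_i$ with distinct rational endpoints, each lying modulo $1$ in a specified disc, which defines a lift $s_i:J_i\to Y$;
- rational $2\times2$ matrices $L_i$ and an integer $M$;
- a positive rational number $\gamma<W(\bigcup s_i(J_i),Y)$.

There are countably many models. The class of a model consists of the edges of the form
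$$\bigcup_i\big\{L_i\big(u,h(s_i(u))\big):u\in J_i'\big\}.\tag{8}$$
Here $J_i'\subset J_i$ are closed intervals, and $h$ is holomorphic on $Y$, bounded by $M$, and real on $\bigcup s_i(J_i)$.

Each component of $Y$ is hyperbolic, since it carries the nonconstant bounded harmonic function $\operatorname{Im}z$. The functions $h\circ s_i$ are uniformly Lipschitz, so the endpoints of the $J_i'$ contribute $O(t)$ to the entropy. Thus Proposition 1 gives (7).

Now fix $\Gamma$ and $\gamma<\gamma(\Gamma)$. Choose a rational $a$ such that $u=x_1+ax_2$ is constant on no component of $\Gamma$. It extends to a holomorphic map $u:R_\Gamma\to\mathbb C/\mathbb Z$ with a discrete critical set. Let $R^\circ$ be the complement of that set. Call a point of $\Gamma$ *exceptional* if it is critical for $u$ or lies on $\partial S$. There are finitely many such points.

Near an exceptional point, $\{F=0\}$ is the graph, over one of the coordinate axes, of a function holomorphic and bounded in a rational disc. Use this disc as a separate component of $Y$. Take a short interval $J_i$ around the point's coordinate, and let $J_i'$ be the part over which the graph lies in $S$. As $J_i$ shrinks, its Green capacity in the fixed disc tends to zero. So these components contribute as little as we wish to $1/W$.

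Cover the rest of $\Gamma$ by finitely many closed arcs of $\Gamma$ free of exceptional points. Choose each arc to be parametrized by $u$ on a rational interval, and to lie in a relatively compact subset of $R^\circ$ which $u$ maps biholomorphically onto a rational disc.

Such subsets form a base of $R^\circ$. If two of them meet, they coincide over the whole intersection of their discs, because that intersection is connected. Adding finitely many more of them, we obtain by (G2) a surface in which the arcs have energy greater than any prescribed number in $(\gamma,\gamma(\Gamma))$. On this surface take $h=z_2$ and $L_i(u,h)=(u-ah,h)$.

The two parts represent $\Gamma$ in the form (8). By (G3), their total energy exceeds $\gamma$ if the exceptional intervals are short enough. □

For a periodic edge function we can take $a=0$, use no exceptional points, and choose $Y$ relatively compact in $R_f$. With $D=\overline Y$, a single class with $\gamma_m>\gamma$ then contains all of $\mathcal U(D,\delta)$. Likewise, for each $\gamma'<\gamma$, one class with $\gamma_m>\gamma'$ contains all edges from $\mathcal F(\gamma,L)$.

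### 4.2. Localization and bisection

Let $\mathcal A_j$ consist of the regular functions which satisfy the following two conditions:

- $F$ is holomorphic and bounded by $1$ in the complex $1/j$-neighbourhood of $S$;
- $|F|+|\nabla_EF|\ge1/j$ on every face $E$ of $S$.

The faces are the square, its sides and its corners, and $\nabla_E$ is the gradient along $E$ (zero at a corner). These classes increase with $j$, and are compact under locally uniform convergence. Every regular function has a positive multiple in one of them.

A *window* is a closed rectangle in $S$ with sides parallel to the axes, with affine coordinates $(u,y)\in[0,1]^2$ along its sides. An *atlas of order $q$* consists of at most $q$ windows, together with a sign prescribed at each point of $S$ outside their relative interiors in $S$. We say that $F$ *fits* the atlas if it has these strict signs and if, in each window,
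$$F(u,0)<0<F(u,1),\qquad\partial_yF>1/q.$$

**Lemma 6.** *For every $j$ there is a $q$ with the following property. For each $F\in\mathcal A_j$ there is an atlas of order $q$ which is fitted by every $F'\in\mathcal A_j$ whose image agrees with that of $F$ on the grid $S\cap q^{-1}\mathbb Z^2$.*

If $F\in\mathcal A_j$ fits an atlas, its edge in each window is a graph $y=\theta_F(u)$. By the implicit function theorem, $\theta_F$ is holomorphic and bounded in a neighbourhood of $[0,1]$. Both the neighbourhood and the bound depend only on $j$ and $q$. If $F,F'\in\mathcal A_j$ fit the same atlas, then
$$\rho(A',A)\le\|\theta_F-\theta_{F'}\|\le c\,d_H(\Gamma,\Gamma'),\tag{9}$$
where the norm is the supremum over all windows. For the first inequality, a point of $A\triangle A'$ lies between the two graphs in some window. For the second, $|\theta_F(u)-\theta_{F'}(u)|\le q|F'(u,\theta_F(u))|$, and $F'$ is uniformly Lipschitz.

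The next lemma is a variant of the median search of Horstein [13] and of Burnashev and Zigangirov [7]; compare also [5].

**Lemma 7.** *Fix $\eta>0$, and let $\frac12<\hat p\le p-\eta$. Suppose an unknown point $\theta$ of an interval $J=(a,b]$ can be compared with any chosen point, each answer being correct independently with probability $p$. Knowing $\hat p$, and using $N+o(N)$ comparisons, one can produce an interval $J'\subset J$ of the same type such that*
$$|J'|\le e^{-NC(\hat p)}|J|,\qquad\mathbf P\{\theta\notin J'\}\le\exp(-N^{3/4}),$$
*for all $N\ge N_0(\eta)$. The bounds on the length and on the number of comparisons hold for every sequence of answers.*

Both lemmas are proved in the Appendix.

### 4.3. Proof of Theorem 1

Fix $j\ge2$. We construct a procedure such that, for all $n\ge n_j$,
$$\mathbf E_A\,\rho(\hat A_n,A)\le\exp\Big\{-\Big(\sqrt{2\gamma_mC(p)}-\frac1j\Big)\sqrt n\Big\}\tag{10}$$
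whenever $m\le j$, $p\ge\frac12+\frac1j$, $F\in\mathcal A_j$ and $\Gamma\in\mathcal K_m$.

This suffices. Choose the $n_j$ increasing, and use the $j$th procedure for $n_j\le n<n_{j+1}$. Lemma 5 then gives Theorem 1. The uniform assertions in Theorem 2 and in the Note also follow, since the classes concerned lie, after normalization, in one $\mathcal A_j$ and in one suitable $\mathcal K_m$.

As in [12], earlier measurements are used to predict later ones. We make the predictions with a mixture over classes, in the spirit of [4]. They are converted into comparisons by the midpoint construction of Gilbert and Moore [11].

Take a small $\eta\in(0,1/(6j))$, and an integer $k_0$ with $k_0\eta\ge\max_{m\le j}\sqrt{2\gamma_m\log2}$. Put
$$d=\lceil n^{0.55}\rceil,\qquad N=s=\lceil n^{0.4}\rceil,\qquad t_k=k\eta\sqrt n,\qquad B_k=\lceil e^{t_k}\rceil\quad(1\le k\le k_0).$$
All estimates below are uniform for fixed $j$ and $\eta$. If an instruction cannot be carried out, the procedure returns the empty set.

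*Step 1: localization.* Observe each point of the grid of Lemma 6 exactly $\lceil n^{3/4}\rceil$ times, and take majorities. Choose an atlas corresponding to the resulting pattern. Let $\hat p$ be the frequency of the majority answer at the origin, minus $2\eta$.

Except with probability $\exp(-cn^{3/4})$, the true $F$ fits the atlas and $p-3\eta\le\hat p\le p-\eta$. We condition on such an outcome.

*Step 2: prediction.* In every window take the cross-sections $u=i/d$, $1\le i\le d$. The *symbol of level $k$* at a cross-section is
$$v=\lceil B_k\theta_F(u)\rceil\in\{1,\dots,B_k\}.$$
An observation at $(u,v_0/B_k)$ gives a noisy answer to the question "$v\le v_0$?". List all $O(d)$ symbols in order of increasing level.

For $m\le j$ and $k\le k_0$, consider the functions $\theta_{F'}$ such that $F'\in\mathcal A_j$ fits the atlas and has its edge in $\mathcal K_m$. Let $\mathcal D_{mk}$ be a maximal subset with mutual distances greater than $1/B_k$. By (7) and (9),
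$$\log|\mathcal D_{mk}|\le\frac{t_k^2}{2\gamma_m}+o(n).\tag{11}$$

Define a distribution $\mathsf P$ on lists of symbols as follows. Choose uniformly a pair $(m,k)$ with $\mathcal D_{mk}\neq\emptyset$, and then a uniform $\theta\in\mathcal D_{mk}$. Given $\theta$, the symbols are independent. A symbol of level $l$ at $u$ is drawn from the equal mixture of two laws:

- the uniform law on $\{1,\dots,B_l\}$;
- the uniform law on those of its elements which are within $1$ of $\lceil B_l\theta(u)\rceil$.

Given any preceding symbols, each value of the next one has conditional probability at least $1/(2B_{k_0})$.

*Step 3: decoding.* To decode the next symbol, compute its conditional probabilities $\pi(1),\pi(2),\dots$ under $\mathsf P$, given the symbols decoded so far. Divide $(0,1]$ into consecutive intervals of these lengths. Represent each value by the midpoint of its interval.

Comparing the true midpoint with a chosen point is a question of the form "$v\le v_0$?". Starting from $J=(0,1]$, apply Lemma 7 repeatedly until $J$ contains at most one midpoint. Record the corresponding value, or $1$ if there is none.

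*Step 4: estimation.* Stop when all symbols are decoded or $n$ observations have been used. Let $k^*$ be the last completed level. Choose any $\hat F\in\mathcal A_j$ which fits the atlas, and whose symbols of level $k^*$ differ from the decoded ones in at most $s$ places. Return its image.

*The number of errors.* Imagine that Step 3 is run to the end, without the limit on observations. Adjacent midpoints are at least $1/(2B_{k_0})$ apart. So, whatever the answers, a symbol takes at most
$$1+\frac{\log(2B_{k_0})}{NC(\hat p)}\tag{12}$$
calls of Lemma 7. In particular there are fewer than $n$ calls in all.

Say that a call *fails* if the true midpoint belongs to its input interval but not to its output interval. Given the past, this has probability at most $\exp(-N^{3/4})$. The probability of at least $s$ failures is therefore at most
$$n^s\exp(-sN^{3/4})\le\exp(-n^{0.7}/2).\tag{13}$$
Assume from now on that there are fewer than $s$ failures. A symbol with no failed call is decoded correctly, so at most $s$ symbols are wrong.

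*The number of observations.* Let $\hat v$ be the decoded list up to level $k$. Some element of $\mathcal D_{mk}$ lies within $1/B_k$ of $\theta_F$. Given this element, each correct symbol of level at most $k$ has probability at least $\frac16$. Each wrong one has probability at least $1/(2B_{k_0})$. By (11),
$$-\log\mathsf P(\hat v)\le\log|\mathcal D_{mk}|+O(d+s\sqrt n)\le\frac{t_k^2}{2\gamma_m}+o(n).$$

The midpoint representing $v$ is more than $\pi(v)/2$ away from the others. So a symbol with no failed call takes at most $1+\log(2/\pi(v))/(NC(\hat p))$ calls. The sum of $\log(1/\pi(v))$ over these symbols is at most $-\log\mathsf P(\hat v)$. For the remaining symbols we use (12).

Including Step 1, the number of observations needed to complete level $k$ is thus at most
$$(1+o(1))\frac{-\log\mathsf P(\hat v)}{C(\hat p)}+O(dN+s\sqrt n+n^{3/4})\le\frac{(k\eta)^2}{a^2}\,n+o(n),$$
where $a=\sqrt{2\gamma_mC(p-3\eta)}$. For small $\eta$, the integer $k=\lfloor a/\eta\rfloor-1$ lies between $1$ and $k_0$. For this $k$ the bound is eventually less than $n$. Hence
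$$t_{k^*}\ge(a-2\eta)\sqrt n.$$

*The loss.* The true $F$ is an admissible choice in Step 4, so $\hat F$ exists. At all but $2s$ cross-sections, $F$ and $\hat F$ have the same symbol of level $k^*$. At these cross-sections $|\theta_{\hat F}-\theta_F|\le e^{-t_{k^*}}$. Since $d/t_{k^*}\to\infty$ and $s/d\to0$, Proposition 2 and (9) give
$$\rho(\hat A_n,A)\le\exp\{-(a-2\eta-o(1))\sqrt n\}.$$

The loss never exceeds $\sqrt2$. By Step 1 and (13), the excluded events contribute at most $\exp(-n^{2/3})$ to the risk. Since $C$ is uniformly continuous, a sufficiently small $\eta$ yields (10). □

**Remark 1.** The theorems concern the logarithm of the risk. The convergence in Theorem 1 is not uniform over all analytic edges, and no claim is made about the computational cost of the procedure.

**Remark 2.** The proofs use that the edge is a nonsingular curve. Edges with corners, and surfaces in higher dimensions, are not covered. The entropy theory in [3] suggests that in higher dimensions the Monge–Ampère capacity should replace the Green capacity.

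## 5. Appendix

### 5.1. Proof of Proposition 1

Let $E_l$ be the minimum of $\sum_{i<k}g_R(x_i,x_k)$ over $l$ points of $K$. It is finite, so the minimizing points are distinct. Truncating the kernel and taking weak limits of the empirical measures gives $\liminf2E_l/l^2\ge W(K,R)$.

In a minimizing set of $l+1$ points, some point has total interaction at least $2E_{l+1}/(l+1)$ with the others. By minimality, moving it within $K$ cannot lower this sum. So for large $l$ the other points satisfy $\sum_{i\le l}g_R(\cdot,x_i)\ge\gamma l$ on $K$. If $|h|\le M$ on $R$ and $h$ vanishes at these points, the maximum principle gives
$$\sup_K|h|\le cMe^{-\gamma l}.\tag{14}$$
Enlarging $c$, we have such a set of $l$ points for every $l\ge0$.

Consider any matrix $G=(h_i(y_k))_{k,i\le N}$ with $h_i\in\mathcal B$ and $y_k\in K$. Apply (14) to $\sum\alpha_ih_i$, where $\alpha$ is a real unit vector subject to $l$ linear conditions. By the minimax principle, the singular values of $G$ satisfy
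$$\sigma_{l+1}\le cNe^{-\gamma l}.$$
Let $\Delta_N$ be the maximum of $|\det G|$, which is attained by Montel's theorem, and put $\Delta_0=1$. Then $\Delta_N\le(cN)^Ne^{-\gamma N(N-1)/2}$. Take the first $N$ with $\Delta_{N+1}\le e^{-t}\Delta_N$. Since $\Delta_N\ge e^{-tN}$, we have $N=O(t)$.

Fix functions and points attaining $\Delta_N$. Interpolate $h\in\mathcal B$ at these points by $\sum\alpha_ih_i$. Cramer's rule and maximality show that $|\alpha_i|\le1$, and that the Lagrange basis functions are bounded by $1$ on $K$. The interpolation error is a ratio of determinants, and is at most $\Delta_{N+1}/\Delta_N\le e^{-t}$. Hence two members of $\mathcal B$ which differ by at most $e^{-t}/N$ at the nodes differ by at most $3e^{-t}$ on $K$.

The vectors of values at the nodes lie in an ellipsoid with semi-axes $\sqrt N\sigma_{l+1}$. Cover its circumscribed box by cubes of diameter $e^{-t}/N$. The logarithm of their number is at most
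$$\sum_{l<N}\log\big(1+cN^3e^{t-\gamma l}\big)\le\sum_{l\ge0}(t-\gamma l)_++O(t\log t)=\frac{t^2}{2\gamma}+O(t\log t).$$
Replacing $t$ by $t+\log3$ finishes the proof. □

### 5.2. Proof of Proposition 2

Fix a small $\delta>0$ and put $m=\lceil t/\log(1/\delta)\rceil$. Given $x\in[0,1]$, take a subinterval of length $\delta$ containing $x$, and divide it into $4m$ equal parts.

For large $t$, each part contains at least $\delta d/(8m)$ cells. So only $o(m)$ parts contain no point with $|h|\le e^{-t}$. Choosing parts whose indices have the same parity, we find such points $x_1<\dots<x_m$ with $|x_i-x_k|\ge|i-k|\delta/(4m)$.

The sum of the moduli of the Lagrange polynomials at $x$ is at most
$$(4m)^{m-1}\sum_{i=1}^m\frac1{(i-1)!\,(m-i)!}=\frac{(8m)^{m-1}}{(m-1)!}\le(8e)^m.$$
By Cauchy's estimate, the interpolation remainder is at most $(\delta/r)^m\le r^{-m}e^{-t}$. Thus
$$|h(x)|\le\big((8e)^m+r^{-m}\big)e^{-t}.$$
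Since $m/t\to1/\log(1/\delta)$ and $\delta$ is arbitrary, the result follows. □

### 5.3. Proof of Lemma 6

We first show that, for $F\in\mathcal A_j$, one atlas is fitted by all $F'\in\mathcal A_j$ with the same image. Such $F'$ have the same zeros and signs as $F$ in $S$.

At $x\in\Gamma$ choose a coordinate direction $e$ with $\partial_eF(x)>0$, parallel to the side if $x\in\partial S$. Each $\nabla F'(x)$ is a positive multiple of $\nabla F(x)$, of length at least $1/j$. The second derivatives are uniformly bounded. Hence $\partial_eF'\ge c$ in a neighbourhood of $x$ which does not depend on $F'$.

In this neighbourhood take a short segment through $x$ in the direction $e$. Thicken it within $S$, so slightly that $F$ keeps strict opposite signs on the two ends. This gives a window with $x$ in its relative interior. Finitely many such interiors cover $\Gamma$. Outside them we prescribe the sign of $F$.

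Suppose now that the lemma fails. Then for each $q$ there is an $F_q\in\mathcal A_j$ for which no atlas of order $q$ is suitable. Along a subsequence, $F_q\to F$. Take the atlas just constructed for $F$. For large $q$ it has order $q$, so it is not fitted by some $F_q'\in\mathcal A_j$ whose image agrees with that of $F_q$ on the grid.

Along a further subsequence $F_q'\to F'$, and then $FF'\ge0$ on $S$. A regular function takes both signs in $S$ near each of its zeros, so $F$ and $F'$ have the same image. Thus $F'$ fits the atlas. Fitting is an open condition, so $F_q'$ fits it for large $q$, which is a contradiction. □

### 5.4. Proof of Lemma 7

Start with the uniform density on $J$. At each of $N$ steps, compare $\theta$ with the median of the current density. Multiply the density by $2\hat p$ on the side indicated by the answer, and by $2(1-\hat p)$ on the other side. The total mass remains $1$.

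Except with probability $e^{-2\eta^2N}$, at least $\hat pN$ answers are correct. The final density at $\theta$ is then at least $e^{NC(\hat p)}/|J|$. The density is constant on each of the at most $N+1$ cells determined by the medians. So the cell containing $\theta$ has length at most $e^{-NC(\hat p)}|J|$.

Find this cell by ordinary binary search, deciding each comparison by a majority of $\lceil N^{4/5}\rceil$ repetitions. This takes $o(N)$ comparisons. Since $p>\frac12+\eta$, it errs with probability at most $\lceil\log_2(N+1)\rceil\exp(-2\eta^2N^{4/5})$. Return the cell found, shortened arbitrarily if it exceeds the permitted length. For large $N$ the total error probability is at most $\exp(-N^{3/4})$. □
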